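# A Dichotomy for Semidefinite Programs with Matrix Variables: Solvable without Iterations or Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix block diagonal Hermitian matrices $A_1,\dots,A_m$. We consider primal and dual strictly feasible semidefinite programs with constraint $B+\sum A_i\otimes X_i\succeq0$, where the $X_i$ are Hermitian matrices of any order, and the objective and the blocks of $B$ are arbitrary. We prove that exactly one of two cases occurs. Either the $A_i$ have an explicit normal form, and every instance is solved by least squares and eigendecomposition; or every bounded semidefinite program with a known interior point reduces to this family, to any accuracy and with linear growth in size. In the second case no finite formula in radicals and eigenvalue problems of subexponential order gives the optimal value.

## 1 Introduction

Interior-point methods [12] treat all semidefinite programming (SDP) problems alike, but some familiar problems need no iterative method. The discrimination of two quantum states [9] and the optimal coupling of two covariance matrices [16] are solved by matrix decompositions. It is natural to ask which structures of the constraints make this possible.

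Ohara [14] studied this question by information geometry. He showed that a problem is solved without iterations if its feasible region is autoparallel for the dual connection $\nabla^*$, and he related this property to Jordan subalgebras when the constant term vanishes. For other problems he proposed the second fundamental form as a measure of difficulty. Later work extended these ideas to symmetric cones [11, 15] and used Jordan algebras for dimension reduction [19]. These conditions are sufficient but not necessary; they do not cover the two examples above.

On the negative side, generic SDP problems have large algebraic degree [13], but this says little about a given structure. In linear programming, certain transportation and flow problems are as hard as the general problem [5, 6]. We know of no earlier classification that joins the two sides for SDP.

This paper gives one for linear matrix inequalities with matrix variables, a form common in control theory and quantum information (see [10]):

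$$B+A_1\otimes X_1+\cdots+A_m\otimes X_m\succeq0 .$$

The $A_i$ and a block diagonal structure are fixed, with no assumption on them. The order $n$ of the variables, the blocks of $B$ and the linear objective are arbitrary, subject to primal and dual strict feasibility. Additional scalar variables and trace constraints are not included.

Section 2 prepares a calculus of reductions. Section 3 defines *elementary* structures, solves them without iterations and states the main result, Theorem 3.2. Section 4 proves its central part: a structure that is not elementary simulates every other structure.

Section 5 draws three consequences for non-elementary structures. Every bounded SDP problem with a known interior point, of sparse size $s$, reduces to any accuracy to an instance with $n=O(s)$. No finite formula in radicals and eigenvalue problems of order $2^{o(n)}$ gives the optimal value. Finally, on some central path the velocity does not commute with the second fundamental form, which never happens in the elementary case.

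The shape of the result is modelled on the tame–wild theorem of Drozd [7], which we do not use. Our two minor operations are the steps of facial reduction [3], and degenerations are borrowed from algebraic complexity theory [4]. For a different use of minors in SDP, see [8].

**Notation:** $E=E_1\oplus\cdots\oplus E_k$: a finite-dimensional complex Hilbert space with given *blocks* $E_j$. $H(E)$: the block diagonal Hermitian matrices on $E$, with $X\bullet Y=\operatorname{tr}XY$. $F\cdot G$: the real span of $fg^*+gf^*$, where $f\in F$ and $g\in G$ lie in a common block; thus $H(F)=F\cdot F$. $\Pi_V$: the orthogonal projection onto $V$.

**Convention:** Unless stated otherwise, a subspace of $E$ is a sum of subspaces of the blocks, and $E/W$ is identified with $W^\perp$. Real symmetric data are treated in the Appendix.

## 2 Preliminaries for Pencils

A *pencil* is a real subspace $T\subset H(E)$. Its *level* $n$ is the pencil

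$$T_n:=\Big\{\sum_i A_i\otimes X_i \;\Big|\; A_i\in T,\ X_i\in H(\mathbf C^n)\Big\}\subset H(E\otimes\mathbf C^n).$$

We have $(T_n)_r=T_{nr}$ and $(T_n)^\perp=(T^\perp)_n$. For every $r\times n$ matrix $h$,

$$(I\otimes h)\,T_n\,(I\otimes h)^*\subset T_r. \tag{2.1}$$

The problems we consider are

$$v(T_n;B,C):=\min\{C\bullet X\mid X\in B+T_n,\ X\succeq0\},\qquad B,C\succ0. \tag{2.2}$$

Every primal and dual strictly feasible problem with linear part $T_n$ has this form, up to a constant in the objective. A feasible $X$ is optimal if $XS=0$ for some $S\succeq0$ in $C+T_n^\perp$.

A pencil $gTg^*$, with $g$ invertible and block diagonal, is *congruent* to $T$. A limit of such pencils in the Grassmannian is a *degeneration* of $T$. If $g(t)$ is diagonal with powers of $t$ as entries, the limit as $t\to0$ is the span of the leading terms of the elements of $T$. It is the direct sum of its parts of each order in $t$.

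Suppose that the blocks of $E'$ are mutually orthogonal subspaces, each contained in a block of $E$. Let $\pi:H(E)\to H(E')$ be the orthogonal projection. If $\pi T\subset T$, we call the pencil $\pi T\subset H(E')$ a *summand* of $T$.

**Definition:** $T$ *dominates* $T'$ if $T'$ is a summand of a degeneration of some $T_r$. A pencil is *universal* if it dominates every pencil.

For subspaces $F,W\subset E$, the *restriction* $T|F$ is $T\cap H(F)$. The *quotient* $T/W$ is the image of $T$ in $H(E/W)$. A *minor* is the result of a sequence of these operations, up to congruence. They are dual to each other: $(T|F)^\perp=T^\perp/F^\perp$.

**Proposition 2.1:** Domination is transitive. If $T$ dominates $T'$, then $T^\perp$ dominates $T'^\perp$. A pencil dominates every minor of each of its levels.

Proof: Let $T'$ be a summand of a degeneration $T''$ of $T_r$. A congruence of $T'_s$, extended by the identity, is a congruence of $T''_s$ that commutes with $\pi$. By compactness of the Grassmannian, every degeneration of $T'_s$ is therefore a summand of a degeneration of $T''_s$, and hence of $T_{rs}$. A summand of a summand is a summand, so domination is transitive.

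Levels, degenerations and summands are all compatible with orthogonal complements. This gives the second claim.

For the last claim, scale $F^\perp$ by $t^{-1}$. The limit is the sum of $T|F$, a subspace of $F\cdot F^\perp$, and $T/F$. So $T|F$ and $T/F$ are summands of it. Q.E.D.

In particular, $T$ is universal if and only if $T^\perp$ is.

## 3 Problems Solved without Iterations

Consider the following pencils, where $M,M',M''$ are nonzero:

$$\mathrm{Pair}^\pm=\{(Y,\pm Y)\mid Y\in H(M)\}\quad\text{on two blocks},$$

$$\mathrm{Split}^+=H(M')\oplus H(M''),\quad \mathrm{Split}^-=M'\cdot M''\quad\text{on one block } M'\oplus M''.$$

Each is the $(\pm1)$-eigenspace of an involutive automorphism $\theta$, which exchanges the two blocks or changes the sign of $M''$. We call $(X\pm\theta X)/2$ the *even* and *odd* parts of $X$. A direct sum of such pencils on disjoint sets of blocks is *pure*. It is *positive* or *negative* if all signs are $+$ or all are $-$.

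**Definition:** $T$ is *elementary* if, after a congruence, $E=W\oplus M\oplus U$ and

$$T=\left\{\begin{pmatrix}*&*&R\\ *&Y&0\\ R^*&0&0\end{pmatrix}\;\middle|\;Y\in N,\ R\in K\right\}=W\cdot(W\oplus M)\oplus N\oplus K, \tag{3.1}$$

where $N\subset H(M)$ is pure and $K$ is any real subspace of $W\cdot U$. Any of $W,M,U$ may be zero.

Every level of an elementary pencil is again of the form (3.1), and (2.2) is solved as follows.

**Algorithm**

Step 1. Make $B_{MU}=0$ and $C_{WM}=0$ by block upper triangular congruences $X\mapsto gXg^*$, $C\mapsto g^{-*}Cg^{-1}$, where $g$ has identity diagonal blocks.

Step 2. Solve the least squares problem

$$\min\ C_{WW}\bullet RB_{UU}^{-1}R^*+2\operatorname{Re}\operatorname{tr}(C_{WU}^*R),\qquad R\in B_{WU}+K.$$

Step 3. On the positive part of $N$, use a congruence by an even matrix to make the even part of $C$ equal to $I$. Let $\Delta$ be the odd part of $B$ and put $Y=\Delta+|\Delta|$. On the negative part, make the even part of $B$ equal to $I$, let $\Delta$ be the odd part of $C$, and put $Y=I-\operatorname{sgn}\Delta$.

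Step 4. Put $X_{WW}=RB_{UU}^{-1}R^*$, $X_{WU}=R$, $X_{MM}=Y$, $X_{UU}=B_{UU}$, $X_{WM}=0$ and $X_{MU}=0$. Undo the congruences.

Step 3 consists of the classical formulas of [9, 16] and their duals. Recall that the central path $X(t)$ minimizes $t\,C\bullet X-\log\det X$ on the feasible region.

**Proposition 3.1:** If $T$ is elementary, the algorithm solves (2.2). Moreover, for each instance one congruence makes the whole central path diagonal.

Proof: The congruences of Step 1 preserve (3.1). After this step, a Schur complement shows that $X\succeq0$ is equivalent to

$$\begin{pmatrix}X_{WW}-RB_{UU}^{-1}R^*&X_{WM}\\X_{WM}^*&Y\end{pmatrix}\succeq0,$$

where $R=X_{WU}$ and $Y=X_{MM}$. Since $C_{WM}=0$ and $C_{WW}\succ0$, the problem separates into Step 2 and the problem for $N$. The matrices $\Delta+|\Delta|$ and $I-\operatorname{sgn}\Delta$ are positive semidefinite and have product zero. The first has odd part $\Delta$ and the second has even part $I$. Hence they form an optimal primal-dual pair for either sign.

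The barrier problem separates in the same way. With $\mu=1/t$, a fixed congruence takes $X(t)$ to $\operatorname{diag}(\mu C_{WW}^{-1},Y(\mu),B_{UU})$. Here $Y(\mu)$ is $f_\mu(\Delta)$ on the positive part and $\mu f_\mu(\Delta)^{-1}$ on the negative part, where $f_\mu(x)=x+\mu/2+\sqrt{x^2+\mu^2/4}$. Indeed, these two matrices have odd part $\Delta$ and even part $I$, respectively. Q.E.D.

**Question:** Are there any other pencils whose problems can be solved without iterations?

The main result says that there are none.

**Theorem 3.2:** For a pencil $T$, the following are equivalent.

(a) $T$ is elementary.

(b) $T$ is not universal.

(c) At every level $n$, the value (2.2) is obtained for all $B,C\succ0$ by finitely many arithmetic operations, comparisons, radicals and roots of polynomials of degree at most $d(n)$, where $d(n)=2^{o(n)}$. Finitely many real constants may be used at each level.

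(d) On every central path at every level, $X^{-1}\dot X$ commutes with $X^{-1}\mathcal H^*(\dot X,\dot X)$, where $\mathcal H^*$ is the second fundamental form of the feasible region for $\nabla^*$.

If these conditions fail, bounded SDP problems with a known interior point reduce to (2.2) in the sense of Theorem 5.2.

Proposition 3.1 gives (a) ⇒ (c). Theorem 4.7 gives (b) ⇒ (a), Theorem 5.3 gives (c) ⇒ (b), and Theorem 5.4 gives (a) ⇒ (d) ⇒ (b).

**Remark:** The theorem concerns arbitrary data. A universal pencil may have closed-form solutions for special $B$ or $C$.

**Example 1:** Let $D_k$ be the diagonal matrices in one block $\mathbf C^k$. Every level is a Jordan subalgebra, so [14] solves the instances whose constant term lies in it. With an arbitrary constant term, $D_k$ is elementary for $k\le2$ and universal for $k\ge3$. The doubly symmetric matrices of [14] correspond to $k=2$.

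**Example 2:** The pencil $\{(Y,Y)\}$ on two blocks $\mathbf C^2$ is elementary. The pencil $\{(Y,Y^T)\}$ gives equivalent problems at level one, but it is universal, because transposition is not a congruence.

## 4 Classification of Pencils

### 4.1 Some universal pencils

A *seed* is a pencil on two blocks $\mathbf C\oplus\mathbf C^2$ of the form

$$\left\{\left(y,\begin{pmatrix}\alpha&y\\y&\beta\end{pmatrix}\right)\right\},\qquad y\in\mathbf R,$$

where each of $\alpha,\beta$ is either a free real variable or identically zero. With $\alpha$ free and $\beta=0$, this is the pattern of the basic example of a duality gap [17].

**Lemma 4.1:** Every seed is universal.

Proof: At level $r$, write $w_1,\dots,w_r,u_1,\dots,u_r$ for the basis of the second block. Its $(w_a,u_b)$ entry is $Y_{ab}$, where $Y$ is the first block. For $b=1,\dots,r$ in turn, take the quotient by $w_b$ and then restrict to $u_b^\perp$. This forces $Y_{ab}=0$ for $a>b$, imposes nothing else on $Y$, and removes the second block. Hence a seed dominates every $D_r$.

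Let $r=2k+2$. Let $e$ be the all-ones vector, and let $f$ have $k+1$ entries $1$ and $k+1$ entries $-1$. Take the quotient of $D_r$ by $\mathbf Cf$ and restrict to $e^\perp/\mathbf Cf$. A diagonal matrix $Y$ survives exactly when $Ye\in\mathbf Cf$. So the minor is spanned by the compression of $\operatorname{diag}f$ to $\{e,f\}^\perp$, which is $J=I_k\oplus(-I_k)$.

Finally, let $T'$ be spanned by $A_1,\dots,A_m$, of order $d$. Write each $A_i$ as a difference of two positive definite matrices, so that $A_i=\sum_{\nu=1}^{2d}\pm a_{i\nu}a_{i\nu}^*$. Take $k=md$, and index an eigenbasis $e_{i\nu}$ of $J$ so that the signs agree. Then $G=\sum a_{i\nu}(e_{i\nu}\otimes e_i)^*$ is surjective and

$$G(J\otimes Y)G^*=\sum_iY_{ii}A_i .$$

Thus $T'$, regarded in a single block, is a quotient of $(\mathbf RJ)_m$. With its own blocks, it is a summand of this quotient. Q.E.D.

For $W\subset F$ we always have $(T|F)/W\subset(T/W)|(F/W)$. The next lemma is our main source of universality.

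**Lemma 4.2:** If $\dim F/W=1$ and $(T|F)/W\ne(T/W)|(F/W)$, then $T$ is universal.

Proof: Write $F=W\oplus\mathbf Cv$ and $U=F^\perp$. Scale $W,v,U$ by $t,1,t^{-1}$. The part of order zero of the limit consists of the components in $\mathbf Rvv^*\oplus W\cdot U$ of the elements of $T\cap(H(F)+W\cdot E)$. By the hypothesis it has the form

$$\mathbf R(vv^*+R)\oplus K,\qquad K\subset W\cdot U,\quad R\in W\cdot U,\quad R\notin K.$$

Choose orthonormal bases $w_a$ of $W$ and $u_b$ of $U$ adapted to the blocks, and rationally independent real numbers $\alpha_a,\beta_b$. Call $\alpha_a+\beta_b$ the height of the entry $(a,b)$. Choose $R$ in its class modulo $K$ so that its highest nonzero entry is as low as possible, and let $(a,b)$ be this entry. Let $K_0\subset\mathbf C$ be the real space of $(a,b)$ entries of those elements of $K$ that have no higher nonzero entry. By our choice, $R_{ab}\notin K_0$.

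Now scale each $w_{a'}$ by $t^{\alpha_a-\alpha_{a'}}$ and each $u_{b'}$ by $t^{\beta_b-\beta_{b'}}$. The new limit is graded by both scalings. The spaces $\mathbf Rw_aw_a^*$, $\mathbf Ru_bu_b^*$ and $\mathbf Rvv^*\oplus\mathbf Cw_a\cdot\mathbf Cu_b$ are full components of this double grading. So the limit has a summand on the two blocks $\mathbf Cv$ and $\operatorname{span}\{w_a,u_b\}$.

This summand is spanned by $vv^*$ coupled with the off-diagonal entry $R_{ab}$, by the off-diagonal entries in $K_0$, and possibly by $w_aw_a^*$ and $u_bu_b^*$. If $K_0=0$, it is congruent to a seed. If $K_0$ is a real line, its orthogonal complement is congruent to a seed. Q.E.D.

**Lemma 4.3:** The following pencils and their orthogonal complements are universal.

(i) A line spanned by a matrix that has rank at least two in some block.

(ii) $\{(\operatorname{diag}(y,z),\sigma y)\}$ on $\mathbf C^2\oplus\mathbf C$, where $\sigma=\pm1$.

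(iii) A line spanned by a matrix that is nonzero in at least three blocks.

(iv) $D_3$.

(v) $\{Z\in H(\mathbf C^3)\mid Z_{12}=Z_{33}=0\}$, and its subspace where also $Z_{23}=0$.

Proof: (i) After a quotient, the line is spanned by $\operatorname{diag}(1,\sigma)$ in one block, with $\sigma=\pm1$. Its second level is $\{Y\oplus\sigma Y\}$ on $\mathbf C^4$. Put

$$Q=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad W=\ker(I\ \ Q),\qquad F=(e_1,\tfrac12e_2)^\perp\supset W.$$

The quotient by $W$ is $\{Y+\sigma QYQ\}=H(\mathbf C^2)$. The restriction to $F$ is zero, since it requires $Ye_1=Ye_2=0$. Lemma 4.2 applies.

(ii) Send $e_1$ to $w+\sigma tu$ and $e_2$ to $w$, and multiply the scalar block by $t$. The resulting pencil is spanned by $(ww^*,0)$ and $(wu^*+uw^*+\sigma t\,uu^*,1)$. It tends to a seed.

(iii) After a quotient there are three blocks, each of dimension one. At level two, take the quotient by $e_1$ in the third block and then restrict that block to zero. This forces $Y_{22}=0$. Next take the quotient by $e_2$ in the second block. The result is

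$$\left\{\left(\begin{pmatrix}y&x\\\bar x&0\end{pmatrix},\pm y\right)\;\middle|\;y\in\mathbf R,\ x\in\mathbf C\right\}, \tag{4.1}$$

which is the complement of a pencil in (ii).

(iv), (v) Let $F=(1,1,1)^\perp$. The restrictions to $F$ of $D_3^\perp$ and of the first pencil in (v) are spanned, respectively, by

$$\begin{pmatrix}0&i&-i\\-i&0&i\\i&-i&0\end{pmatrix},\qquad\begin{pmatrix}1&0&-1\\0&-1&1\\-1&1&0\end{pmatrix}.$$

Both have rank two, so (i) applies. For the second pencil in (v), the restriction to $F$ is zero, while the quotient by $e_2-e_3\in F$ is $H(\mathbf C^2)$. Lemma 4.2 applies. Q.E.D.

### 4.2 Pencils that are not universal

By Proposition 2.1, the property of not being universal passes to levels, minors, degenerations and orthogonal complements. We use this without further mention. We also use that a pencil containing a positive definite matrix is spanned by the extreme rays of its positive semidefinite cone.

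**Lemma 4.4:** Suppose that $T$ is not universal.

(i) Each extreme ray of $\{Z\in T\mid Z\succeq0\}$ is spanned either by $vv^*$ with $v$ in one block, or by $vv^*+v'v'^*$ with nonzero $v,v'$ in different blocks. In the second case $T|\operatorname{span}\{v,v'\}$ is the line through this matrix, and we call $(v,v')$ a *link*.

(ii) For $W\subset F$, the pencils $(T|F)/W$ and $(T/W)|(F/W)$ have the same positive semidefinite elements.

Proof: If $Z$ is extreme, the restriction of $T$ to its range is $\mathbf RZ$. So (i) follows from Lemma 4.3 (i) and (iii).

For (ii), let $Z$ be extreme in the larger pencil, with range $F'/W$. Then $(T|F')/W\subset\mathbf RZ$, and it suffices to show that this minor is nonzero. Choose $W\subset W'\subset F'$ with $\dim F'/W'=1$. The image of $Z$ is a nonzero element of $(T/W')|(F'/W')$. By Lemma 4.2, $(T|F')/W'\neq0$. Hence $(T|F')/W\ne0$. Q.E.D.

Passing to a higher level lets us compare different minors. Let $N^1,\dots,N^q$ be minors of $T_{n_1},\dots,T_{n_q}$. Divide $\mathbf C^{n_1+\cdots+n_q}$ into $q$ groups, and perform in the $i$th group the operations that produce $N^i$. We call the result a *juxtaposition*.

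By (2.1), the pencil is at every stage invariant under multiplication of each group by its own nonzero complex scalar. It is therefore the direct sum of its diagonal parts and of one *cross space* for each pair of groups, and the operations act on these parts separately. The diagonal parts of the result are the $N^i$. Each cross space is a complex subspace, and it has entries only between vectors of a common block.

An *atom* is one of $\mathrm{Pair}^\pm$, $\mathrm{Split}^\pm$ on a space of total dimension two. A positive or negative pure pencil is spanned by restrictions that are atoms of its own sign.

**Lemma 4.5:** Let $A\oplus\mathcal X\oplus A'$ be a pencil that is not universal, with diagonal parts $A,A'$ and complex cross space $\mathcal X$. Suppose that $A$ is an atom, and that the spaces of $A$ and $A'$ meet a common block.

(i) Let the space of $A'$ have dimension one. If $A'=0$ and $A\neq\mathrm{Split}^-$, then $\mathcal X=0$. If $A'=\mathbf R$ and $A\ne\mathrm{Split}^+$, then $\mathcal X$ contains all cross entries.

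(ii) Let $A'$ be an atom. Then $A$ and $A'$ have the same sign. If both are of type Pair, they lie in the same two blocks and $\mathcal X=\mathbf C(1,\zeta)$ with $|\zeta|=1$.

Proof: (i) The two statements are dual, so suppose that $A'=0$ and $\mathcal X\ne0$. If $A$ is of type Pair, we have (4.1). If $A=\mathrm{Split}^+$, scale one of its basis vectors. This fixes $A$ and degenerates $\mathcal X$ to a nonzero coordinate subspace, which gives a pencil of Lemma 4.3 (v). Both cases are contradictions.

(ii) First let $A=\mathrm{Pair}^\sigma$ and $A'=\mathrm{Pair}^{\sigma'}$. Removing one basis vector of $A'$ by restriction turns $A'$ into $0$, and removing it by a quotient turns $A'$ into $\mathbf R$.

Suppose that only one block is common, and remove the vector of $A'$ outside it. Neither operation changes $\mathcal X$, so (i) gives both $\mathcal X=0$ and $\mathcal X=\mathbf C$. Hence both blocks are common. The same operations now show that $\mathcal X\subset\mathbf C^2$ is nonzero and meets each coordinate axis trivially. So the pencil is

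$$\left\{\left(\begin{pmatrix}a&x\\\bar x&b\end{pmatrix},\begin{pmatrix}\sigma a&\zeta x\\\overline{\zeta x}&\sigma'b\end{pmatrix}\right)\right\},\qquad\zeta\ne0. \tag{4.2}$$

Restricting the first block to $\mathbf C(1,1)$ leaves the line $a=b=x$. By Lemma 4.3 (i), its second block is singular. Thus $\sigma\sigma'=|\zeta|^2$, which gives $\sigma=\sigma'$ and $|\zeta|=1$.

It remains to exclude opposite signs when one atom is of type Split. By duality we may assume that $A=\mathrm{Split}^+$, with basis $m_1,m_2$, and that $A'$ is negative. After a degeneration that scales $m_1$, the space $\mathcal X$ is the sum of its parts at $m_1$ and at $m_2$. Apply (i) to the quotient by $m_2$. It shows that $\mathcal X$ contains all cross entries at $m_1$. Now restrict $A'$ to a basis vector in the common block. Then $A'$ becomes $0$ while the cross space stays nonzero, contrary to (i). Q.E.D.

**Lemma 4.6:** Suppose that $T$ is not universal and contains a positive definite matrix. Then, after a congruence, $E=W\oplus M$ and $T=W\cdot E\oplus N$, where $N\subset H(M)$ is positive pure.

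Proof: The pencil is spanned by the rays of Lemma 4.4 (i). Juxtaposing two links and using Lemma 4.5 (ii), we see that each block is linked to at most one other block. So $T$ is a direct sum, and it suffices to treat one unlinked block or two linked blocks.

*One block.* Here $T$ is the sum of the spaces $H(W_i)$, where $W_i$ runs over the maximal subspaces with $H(W_i)\subset T$. For $v=\sum v_a\otimes e_a$, we have $vv^*\in T_n$ exactly when $H(\operatorname{span}\{v_a\})\subset T$.

Suppose that there are three distinct $W_i$. For each of them choose a vector $v^i$ whose components span it, and juxtapose the three restrictions to $\mathbf Cv^i$. The result is not $D_3$, so some cross space is $\mathbf C$. Then $(v^i\oplus v^j)(v^i\oplus v^j)^*$ lies in a level of $T$. This gives $H(W_i+W_j)\subset T$, contrary to maximality.

Hence either $T=H(E)$, or $T=H(W_1)+H(W_2)$ with $W_1+W_2=E$. In the first case take $W=E$. In the second take $W=W_1\cap W_2$, which gives $N=\mathrm{Split}^+$.

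*Two linked blocks.* Let $(v,v')$ be a link of $T_n$. Let $xx^*+x'x'^*$ span an extreme ray of $T$, where one of $x,x'$ may be zero. We claim that $(v\oplus x,\,v'\oplus\zeta x')$ is a link of $T_{n+1}$ for some $|\zeta|=1$. Juxtapose the two restrictions. The required matrix lies in $T_{n+1}$ by (4.2) if $x,x'\ne0$, and by Lemma 4.5 (i) otherwise. Its first block alone does not lie in $T_{n+1}$, since (2.1) would then give $vv^*\in T_n$. This proves the claim.

Apply the claim successively to finitely many extreme rays that span $T$. Let $\Gamma\subset E_1\oplus E_2$ be the ordinary linear span of the components $(v_a,v'_a)$ of the final link. By (2.1), $T$ contains $yy^*+y'y'^*$ for every $(y,y')\in\Gamma$. By construction, these matrices span $T$.

Since $T$ contains a positive definite matrix, $\Gamma$ projects onto both blocks. Put $W=(\Gamma\cap E_1)\oplus(\Gamma\cap E_2)$. Then $\Gamma$ is the sum of $W$ and the graph of an isomorphism between complements of $W$ in the two blocks. Thus $T$ is congruent to $W\cdot E\oplus\mathrm{Pair}^+$. Q.E.D.

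**Theorem 4.7:** A pencil that is not universal is elementary.

Proof: Let $F$ be the range of a positive semidefinite element of $T$ of maximal rank. The quotient $T/F$ has no nonzero positive semidefinite element. Indeed, one with range $F'/F$ would lift to $T|F'$ by Lemma 4.4 (ii). Adding a large multiple of the element of maximal rank would then make it positive definite on $F'$.

By separation, $(T/F)^\perp$ contains a positive definite matrix. Apply Lemma 4.6 to $T|F$ and to $(T/F)^\perp$. After a congruence we obtain

$$F=W\oplus M^+,\quad F^\perp=M^-\oplus U,\quad T|F=W\cdot F\oplus N^+,\quad T/F=N^-, \tag{4.3}$$

where $N^\pm\subset H(M^\pm)$ is pure of the indicated sign. Juxtaposing atoms of $N^+$ and $N^-$, we see from Lemma 4.5 (ii) that $M^+$ and $M^-$ meet no common block. We claim that

$$S:=T/W=N^+\oplus N^-. \tag{4.4}$$

First, $S|M^+$ contains $N^+$, and hence a positive definite matrix. So $S|M^+=N^+$ by Lemma 4.4 (ii).

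Next, let $u\in U$ lie in a block that meets $M^+$. By (4.3), $Zu\in M^+$ for all $Z\in S$. Suppose that $Zu\neq0$ for some $Z$. Choose a quotient of $N^+$ that is a positive atom and in which $Zu$ has nonzero image. In $S_2$, first take the quotient by $u^\perp$ in the second group, whose diagonal part becomes $0$. Then restrict the first group to $M^+$ and pass to the chosen atom. The cross space contains the image of $Zu$, contrary to Lemma 4.5 (i). In the other blocks, $S$ annihilates $U$ by (4.3). Therefore $S\subset H(M^+)\oplus H(M^-)$.

To finish the proof of (4.4), we show that $S|M^-=N^-$. Take a complete flag $0=F_0\subset\cdots\subset F_q=M^+$ and put

$$S^i=(S|(F_i\oplus M^-))/F_i\subset N^-.$$

Then $S^q=N^-$. Suppose that $S^i=N^-$ with $i\ge1$. The pencil $L=(S|(F_i\oplus M^-))/F_{i-1}\subset\mathbf R\oplus H(M^-)$ projects onto $N^-$.

If $L|M^-\ne N^-$, then $L$ is the graph of a nonzero functional on $N^-$. Restrict to an atom on which this functional is nonzero. For $\mathrm{Pair}^-$ we get a line in three blocks. For $\mathrm{Split}^-$, restricting the extra block to zero leaves a line of rank two. Both contradict Lemma 4.3. Hence $L|M^-=N^-$.

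The minors $S^{i-1}\subset L|M^-$ differ only in the order of a restriction and a quotient. By Lemma 4.4 (ii), their orthogonal complements have the same positive semidefinite elements. Both complements contain a positive definite matrix, so they are equal. Thus $S^{i-1}=N^-$. By induction $S|M^-=S^0=N^-$, and (4.4) follows.

Put $M=M^+\oplus M^-$ and $N=N^+\oplus N^-$. The pencil $T^\perp$ satisfies (4.3) with $F^\perp$, $U$, $(N^-)^\perp$, $(N^+)^\perp$ in place of $F$, $W$, $N^+$, $N^-$. For this pencil, (4.4) says that $T^\perp/U$ is the complement of $N$ in $H(M)$. Equivalently,

$$T|(W\oplus M)=W\cdot(W\oplus M)\oplus N .$$

Together with $T/W=N$, this gives (3.1) with $K=T\cap(W\cdot U)$. Q.E.D.

## 5 Universal Case

### 5.1 Reduction of general SDP problems

We first turn domination into a numerical reduction that is uniform in the level.

**Lemma 5.1:** Suppose that $T$ dominates $T'$. There are an integer $r$, a number $t_0>0$ and a matrix Laurent polynomial $g(t)$ with the following property. Let $0<t\le t_0/n$, and let $B,C$ be data for $T'_n$ with $tI\preceq B,C\preceq t^{-1}I$. Put $g_t=g(t)\otimes I_n$ and

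$$B_t=g_t^{-1}(B\oplus tI)g_t^{-*},\qquad C_t=g_t^*(C\oplus tI)g_t .$$

Then $|v(T_{rn};B_t,C_t)-v(T'_n;B,C)|\le2t$. An explicit affine map sends feasible $t$-optimal points of the first problem to feasible $3t$-optimal points of the second.

Proof: Let $T'$ be a summand of the degeneration $T''$ of $T_r$. By semialgebraic choice [2], there is a semialgebraic curve $g(t)$ with $g(t)T_rg(t)^*\to T''$. Near zero it is a Puiseux series. Replace $t$ by a power of $t$ and truncate at a high order. This gives a Laurent polynomial for which $V=g_tT_{rn}g_t^*$ and $V'=T''_n$ satisfy

$$\|\Pi_V-\Pi_{V'}\|\le t^{13}$$

for small $t$. This operator norm does not depend on $n$. Choose $t_0\le1/10$ so small that this bound holds and $rn\dim E\le1/t$.

The first problem is congruent to $(V;\hat B,\hat C)$, where $\hat B=B\oplus tI$ and $\hat C=C\oplus tI$. Let $X$ be feasible for it, with $\hat C\bullet X\le\hat C\bullet\hat B+1$. Then $\operatorname{tr}X\le2t^{-4}$, so $\|X-\hat B\|_F\le3t^{-4}$. The point

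$$X'=\hat B+(1-t^7)\Pi_{V'}(X-\hat B)$$

is within $3t^9$ of $(1-t^7)X+t^7\hat B\succeq t^8I$. So $X'$ is feasible for $V'$, and $\hat C\bullet X'\le\hat C\bullet X+t/2$. The argument is symmetric in $V$ and $V'$. Hence their values differ by at most $t/2$.

If $X'$ is feasible for $V'$, then $\pi X'$ is feasible for $T'_n$ and costs no more. If $Y$ is feasible for $T'_n$, then $Y\oplus tI$ is feasible for $V'$ and costs at most $t$ more. Both claims follow, with the map $X\mapsto\pi X'$. Q.E.D.

Now consider a general problem with scalar variables,

$$\omega=\min\ c^Tx\quad\text{s.t.}\quad P_0+\sum_{i=1}^mx_iP_i\succeq0,\quad|x_i|\le1. \tag{5.1}$$

We assume that $P_0\succeq\kappa^{-1}I$ and that all entries of the data have modulus at most $\kappa$, where $\kappa\ge1$. Every bounded problem with a known interior point takes this form after a shift and a scaling. Let $s\ge2$ bound both the order of $P_0$ and the sum of $m$ and the number of nonzero entries of $P_1,\dots,P_m$.

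**Theorem 5.2:** Let $T$ be universal. There are positive constants $r,a,\varepsilon_0$, depending only on $T$, with the following property. For every problem (5.1) and every $0<\varepsilon\le\varepsilon_0/(s\kappa)$, a bounded number of sums and products of explicit matrices of order $O(s)$ gives data $B,C$ for $T_{rs}$ and a number $\beta$ such that

(i) $\varepsilon^aI\preceq B,C\preceq\varepsilon^{-a}I$;

(ii) $|v(T_{rs};B,C)-\beta-\omega|\le\varepsilon$;

(iii) an explicit affine map sends feasible $\varepsilon^a$-optimal points of this problem to feasible $\varepsilon$-optimal points of (5.1).

The number $\beta$ and the entries of $B,C$ are rational functions of $\varepsilon$, $\kappa$ and the real and imaginary parts of the data. Their coefficients lie in a finitely generated field that depends only on $T$.

Proof: We reduce (5.1) to one fixed pencil and then use Lemma 5.1. Take $\varepsilon_0\le1/10$. Pad the matrices to order $s$, using an identity block for $P_0$ and zeros for the others.

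Partition $\{1,\dots,s\}$ into sets $I_1,\dots,I_m$. Each $I_i$ contains a distinguished index and one index for each nonzero entry of $P_i$. Let $D(x)$ be the diagonal matrix equal to $x_i$ on $I_i$. For the index of the entry $(P_i)_{pq}$, let the corresponding columns of $G_0$ and $H_0$ be $\frac12(P_i)_{pq}e_p$ and $e_q$. Let all other columns be zero. Then

$$\sum_i x_iP_i=G_0D(x)H_0^*+H_0D(x)G_0^* .$$

Let $Q_1=\operatorname{diag}(1,\dots,s)$, and let $Q_2$ be the adjacency matrix of a union of paths, one through each $I_i$. For $j=1,2$ put $G_j=-iQ_j$, $H_j=I$ and $F_j=\varepsilon^5I$. Put $F_0=P_0$. Consider the following constraints on a Hermitian matrix $Y$:

$$I\pm Y\succeq0,\qquad F_j+G_jYH_j^*+H_jYG_j^*\succeq0\quad(j=0,1,2). \tag{5.2}$$

If $x$ is feasible for (5.1), then $Y=(1-\varepsilon^2)D(x)$ satisfies (5.2), and the last three matrices are at least $\varepsilon^5I$.

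Conversely, let $Y$ satisfy (5.2), and let $x$ consist of its distinguished diagonal entries. The matrices $i[Y,Q_j]$ are traceless and at least $-\varepsilon^5I$, so their Frobenius norms are at most $2s\varepsilon^5$. For $j=1$ this bounds the off-diagonal part of $Y$ by $2s\varepsilon^5$. For $j=2$ it then bounds the difference of diagonal entries adjacent on a path by $10s\varepsilon^5$. Hence $\|Y-D(x)\|\le12s^2\varepsilon^5$ in operator norm, and

$$P_0+\sum_i x_iP_i\succeq-12s^3\kappa\,\varepsilon^5I\succeq-\varepsilon^2\kappa^{-1}I .$$

So $(1-\varepsilon^2)x$ is feasible for (5.1). In both directions, the factor $1-\varepsilon^2$ changes $c^Tx$ by at most $\varepsilon/10$.

Let $T'$ be the fixed pencil with five blocks whose levels consist of

$$(Y,-Y,\Lambda(Y),\Lambda(Y),\Lambda(Y)),\qquad\Lambda(Y)=\begin{pmatrix}0&0&0\\0&0&Y\\0&Y&0\end{pmatrix}.$$

Define $B'=(I,I,B_0,B_1,B_2)$ by

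$$B_j=h_j^{-1}(F_j\oplus\varepsilon^{-8}I)h_j^{-*},\qquad h_j=\begin{pmatrix}I&G_j&H_j\\0&I&0\\0&0&I\end{pmatrix}.$$

The upper left corner of $h_j(B_j+\Lambda(Y))h_j^*$ is the matrix with index $j$ in (5.2). So feasibility for $(T'_s;B')$ implies (5.2). When $\|Y\|\le1$, the complementary corner is at least $(\varepsilon^{-8}-1)I$, and the off-diagonal part has norm at most $\varepsilon^{-1}$. By a Schur complement, the points $(1-\varepsilon^2)D(x)$ above are feasible for $(T'_s;B')$.

Let $\tilde c$ be diagonal, with $c_i$ at the distinguished index of $I_i$ and zeros elsewhere. Put $C'=(2\kappa I+\tilde c,\,2\kappa I,\,I,\,I,\,I)$ and $\beta=C'\bullet B'$. The objective is then $\beta+\tilde c\bullet Y=\beta+c^Tx$. The eigenvalues of $B'$ and $C'$ lie in $[\varepsilon^{11},\varepsilon^{-11}]$. Since $T$ dominates $T'$, Lemma 5.1 with $t=\varepsilon^{11}$ completes the proof, for small enough $\varepsilon_0$ and large enough $a$. Q.E.D.

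Thus the logarithms of the condition numbers and of the inverse accuracy remain $O(\log(1/\varepsilon))$. A high-accuracy method for any one non-elementary pencil is a high-accuracy method for (5.1).

### 5.2 Nonexistence of finite formulas

The next result needs no complexity assumption. Galois groups were used for such a purpose by Bajaj [1], and the chain of squares below comes from Khachiyan's example (see [18]).

**Theorem 5.3:** Let $T$ be universal, with $r$ as in Theorem 5.2. Let $\Bbbk\subset\mathbf R$ be a finitely generated field, $\ell\ge3$ and $d=2^\ell$. There are data $B,C\succ0$ at level $r(4\ell+3)$ whose optimal value cannot be reached from $\Bbbk$ and the real and imaginary parts of the data by adjoining finitely many radicals and roots of polynomials of degree less than $d$.

Proof: Enlarge $\Bbbk$ so that a basis of $T$ and the coefficients in Theorem 5.2 are defined over $\Bbbk(i)$. Choose $\tau\in(3/4,1)$ transcendental over $\Bbbk$, and put $\Bbbk_1=\Bbbk(\tau)$. Consider

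$$\min\ -y_0\quad\text{s.t.}\quad\begin{pmatrix}y_j&y_{j-1}\\y_{j-1}&1\end{pmatrix}\succeq0\quad(j=1,\dots,\ell),\qquad y_0+y_\ell\le\tau .$$

Its value is $-\xi$, where $\xi$ is the positive root of $x^d+x-\tau$. In the variables $y_0$ and $y_j-\frac12$ $(j\ge1)$, the box constraints do not change the value. So we have a problem (5.1) with $s=4\ell+3$ and $\kappa=6$.

The polynomial $x^d+x$ has simple critical points and distinct critical values. For every such polynomial $f$ of degree $d$, the Galois group of $f(x)-\tau$ over the rational function field in $\tau$, in characteristic zero, is the symmetric group $\mathfrak S_d$ [20, §4.4].

Apply Theorem 5.2 and put $w(\varepsilon)=\beta-v(T_{rs};B,C)$. This function is semialgebraic over $\Bbbk_1$ and tends to $\xi$ as $\varepsilon\to0$. For small $\varepsilon$ it satisfies an irreducible equation $\Phi(\varepsilon,w)=0$ over $\Bbbk_1$. Let $\mathcal G$ be the Galois group of $\Phi$ over the rational function field $\Bbbk_1(\varepsilon)$.

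The order of vanishing at $\varepsilon=0$ is a valuation of $\Bbbk_1(\varepsilon,w)$, and the residue of $w$ is $\xi$. Extend this valuation to the splitting field. The residue field is then normal over $\Bbbk_1$, and its Galois group is a quotient of the decomposition subgroup of $\mathcal G$. Hence $\mathfrak S_d$ is a subquotient of $\mathcal G$. The alternating group $\mathfrak A_d$ is simple, so it is a subquotient of a composition factor of $\mathcal G$.

Now fix a small real $\varepsilon$ that is transcendental over $\Bbbk_1$. The data lie in $\Bbbk_1(\varepsilon,i)$, and the number $w(\varepsilon)$ has Galois group $\mathcal G$ over $\Bbbk_1(\varepsilon)$. If the optimal value could be reached as described, every composition factor of $\mathcal G$ would be cyclic or a subquotient of $\mathfrak S_{d-1}$. This is impossible, because $\mathfrak A_d$ is nonabelian and has order greater than $(d-1)!$. Q.E.D.

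Comparisons create no new numbers. So this proves (c) ⇒ (b) in Theorem 3.2.

### 5.3 Second fundamental form

As in [14], give the positive definite cone the metric $\operatorname{tr}(X^{-1}AX^{-1}A')$. For a tangent vector $A$ of the feasible region, $\mathcal H^*(A,A)$ is the normal component of $-2AX^{-1}A$. On the central path, $X^{-1}\in tC+T_n^\perp$. Differentiating this twice gives

$$\mathcal H^*(\dot X,\dot X)=\ddot X-2\dot XX^{-1}\dot X. \tag{5.3}$$

The sufficient condition of [14] is $\mathcal H^*=0$. Condition (d) of Theorem 3.2 weakens vanishing to commutation.

**Theorem 5.4:** Condition (d) holds for elementary pencils and fails for universal pencils.

Proof: The condition is invariant under congruence. For an elementary pencil, it therefore follows from Proposition 3.1 and (5.3).

For a pencil $V$, put $p=\Pi_VI$. The central path of $(V;I,I)$ passes through $I$ at $t=1$. At this point $\dot X=-p$ and $\mathcal H^*(\dot X,\dot X)=-2(p^2-\Pi_V(p^2))$. So (d) implies

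$$[\,p,\Pi_V(p^2)\,]=0 \tag{5.4}$$

for every $V$ congruent to a level of $T$. By continuity, (5.4) passes to degenerations.

It also passes to summands, since $\pi$ commutes with $\Pi_V$ and we can arrange that $p$ has no entries outside $H(E')$ that touch $E'$. To arrange this, scale the blocks of $E'$ and the space $E'^\perp$ by powers of $t$ with rationally independent exponents. The limit has the same summand or a degeneration of it, so we must avoid unequal scalings of linked blocks. We therefore apply the argument only to a summand with a single block $E'$, which is all that we need. In that case, scale $E'^\perp$ by $t^{-1}$. The limit is the direct sum of the given summand, a subspace of $E'\cdot E'^\perp$ and a subspace of $H(E'^\perp)$. Its vector $p$ is block diagonal for $E'\oplus E'^\perp$, and the $E'$ corner of (5.4) is (5.4) for the summand.

Thus, if a universal pencil satisfied (d), every pencil with a single block would satisfy (5.4). Let $V\subset H(\mathbf C^3)$ be spanned by

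$$p=\tfrac35\operatorname{diag}(1,2,0),\qquad A=\begin{pmatrix}-2&1&0\\1&1&0\\0&0&1\end{pmatrix}.$$

Here $\operatorname{tr}p^2=\operatorname{tr}p$ and $\operatorname{tr}A=A\bullet p=0$, so $\Pi_VI=p$. But $A\bullet p^2\ne0$ and $[p,A]\ne0$. Hence (5.4) fails. Q.E.D.

This completes the proof of Theorem 3.2.

## A Appendix

A real inequality with symmetric, skew-symmetric or general square matrix variables corresponds to a pencil $T$ that is closed under entrywise conjugation. Its instances are the problems (2.2) with $B$, $C$ and $X$ real.

For real data, the real part of a complex optimal solution is optimal. So the algorithm of Section 3 also solves the real instances of an elementary pencil.

Conversely, given complex data at level $n$, consider $(B\oplus\bar B,\,C\oplus\bar C)$ at level $2n$. By (2.1), its value is $2v(T_n;B,C)$, and the first diagonal part of a nearly optimal solution is nearly optimal for $(B,C)$. A fixed unitary transformation of $\mathbf C^{2n}$ preserves $T_{2n}$ and takes $Z\oplus\bar Z$ to

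$$\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}.$$

Hence Theorems 5.2 and 5.3 hold for such pencils with real data, with $2r$ in place of $r$.
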